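\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The Critical Gain for Decentralized Online Estimation With Signed Random Weights and Time-Stamp Ordered Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the consensus plus innovations estimator when the communication delays are unbounded and may depend in any way on the graphs, observation matrices and noises. Both terms of the algorithm use one regularly decreasing, nonsummable gain $b(k)$, and link weights may be negative at individual instants. We assume that the weights and observation matrices are bounded, that the data have fixed long-run means with square-root fluctuations, that the mean weights are nonnegative, and that each node is reached in the mean graph by a jointly observable set of nodes. From the means and the mean absolute weights we define a constant $\chi\ge0$.
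Firstly, we consider ordered delays, for which no receiver returns to an older packet. If $\liminf\log^2(1/b(k))/\log k>2\chi$, then with probability one all estimates converge to the true parameter, simultaneously for all ordered delays whose time stamps tend to infinity. This covers $b(k)=b_0(k+1)^{-\tau}$ for all $b_0>0$ and $0<\tau\le1$. The constant is exact: for i.i.d.\ data with Gaussian noise, if the upper limit is below $2\chi$, some causal ordered delays make the estimates unbounded almost surely.
Secondly, for such data with $\chi>0$, unordered delays cause divergence from suitable initial estimates however the gain is chosen. Thus time stamps replace an instability that no gain removes by the critical gain $\exp(-\sqrt{2\chi\log k})$.
\end{abstract}

\section{Introduction}
In sensor networks and multi-area power systems, a common parameter often has to be estimated by nodes none of which can identify it alone. In the consensus plus innovations algorithm (\cite{KMR}, \cite{KM}), each node corrects its estimate by its own new measurement and by the differences between its estimate and those of its neighbours. No fusion center is needed.

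Real networks make this recursion random in several ways. Sensors fail, links switch, and multiplicative channel noise (\cite{LWZ}) can reverse the sign of a link weight. Packets also arrive late, and their lateness may be correlated with the state of the channel. Wang, Li and Zhang \cite{WLZ} gave a model containing all these features. They require only the conditional means of the weights to be nonnegative, and they allow correlated weights, observation matrices and delays. For conditionally balanced graphs and bounded delays, they proved mean square convergence under a persistence of excitation condition, provided that the initial gain is below a bound depending on the largest delay. Almost sure convergence of a regularized version with noisy links was studied in \cite{ZLF}. The delays in \cite{WLZ} are unordered. Its concluding section asks how the conditions could be relaxed, or the conclusions strengthened, when packets are ordered by their time stamps.

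The literature on large delays does not answer this question. Asynchronous iterations that contract a maximum norm tolerate arbitrary delays (\cite{CM}, \cite{BT}). Tsitsiklis \cite{Ts} extended this to stochastic approximation with square summable gains. He assumes that the random fluctuation has zero mean given the present delays, which excludes the correlation allowed in \cite{WLZ}. Zhou \emph{et al.} \cite{Zhou} treat growing delays by adapting the gain to their growth. The closest result for ordered delays is due to Redder, Ramaswamy and Karl \cite{RRK}, who consider general Lipschitz drifts. They also need zero-mean fluctuations given the present delays, as well as a moment bound which makes the gain accumulated during one delay tend to zero. Steinberger and Horn \cite{SH} compare ordered and unordered protocols for time-invariant loops with bounded delays.

In this paper, we determine what ordering is worth when the data have fixed long-run means and the two algorithm gains are proportional. The answer is governed by one constant $\chi$, defined in (\ref{chi}). Under the assumptions of Section III, our results are as follows.
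\begin{itemize}
\item The case with ordered delays
\begin{itemize}
\item If $b(k)\le\exp(-c\sqrt{\log k})$ for some $c>\sqrt{2\chi}$ and all large $k$, the algorithm converges almost surely for all ordered delays whose time stamps tend to infinity. One null set serves for all delays, so they may even depend on future data. No delay bound, small initial gain, balance of the graph or square summability of the gain is needed.
\item For i.i.d.\ data with Gaussian noise, if $b(k)\ge\exp(-c\sqrt{\log k})$ for some $c<\sqrt{2\chi}$ and all large $k$, some causal ordered delays cause almost sure divergence. The constant is therefore exact for every such network, in every dimension.
\end{itemize}
\item The case with unordered delays
\begin{itemize}
\item For i.i.d.\ data with Gaussian noise and $\chi>0$, no admissible gain protects the algorithm: some causal delays cause divergence from suitable initial estimates.
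\end{itemize}
\end{itemize}

The sufficiency proof measures the error in a norm that an ordered change of time cannot increase. This norm is a variant, with a growing exponent, of the atomic $U^p$ norm used for dispersive equations (\cite{KT}, \cite{HHK}). The principle that a signal with few oscillations cannot correlate with a rough one goes back to Young \cite{Young}. The necessity proof arranges the delays along a tree that amplifies the measurement noise.

Our results do not contain those of \cite{WLZ}, which allow time-varying means, need only second moments of the noise, and give convergence in mean square.

Section II formulates the problem, and Section III gives the algorithm and the assumptions. Sections IV and V treat ordered and unordered delays. Section VI works out an example, and Section VII concludes. The proofs are in the appendices.

Notation and symbols:
$|\cdot|$: the Euclidean norm, the induced matrix norm, or the length of an integer interval;
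$A^\top$: the transpose of $A$;
$\log$: the natural logarithm;
$[k,l)$: the integers $k,\dots,l-1$, when $k$ and $l$ are time instants;
$1_I$: the indicator of $I$;
$C$, $C'$: positive constants that may change from line to line.

\section{Problem Formulation}
\subsection{Measurement model}
The nodes $i\in\mathcal V=\{1,\dots,N\}$ estimate $x_0\in\R^n$ from
\[
z_i(k)=H_i(k)x_0+v_i(k),\qquad k\ge0,
\]
where $H_i(k)$ is a random observation matrix and $v_i(k)$ is the noise.

\subsection{Communication models}
The link from $j$ to $i$ has a random real weight $a_{ij}(k)$, with $a_{ii}(k)=0$. Let $\mathcal F(k)$ be the $\sigma$-field generated by the weights, observation matrices and noises up to time $k$.

Deterministic initial estimates are given at times $-d_0,\dots,0$. At time $k$, node $i$ uses the estimate of node $j$ with \emph{time stamp} $\sigma_{ji}(k)\in\{-d_0,\dots,k\}$. The delay is thus $k-\sigma_{ji}(k)$. We call the delays
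\begin{itemize}
\item \emph{admissible} if every $\sigma_{ji}(k)$ tends to infinity;
\item \emph{ordered} if every $\sigma_{ji}(k)$ is nondecreasing in $k$;
\item \emph{causal} if every $\sigma_{ji}(k)$ is $\mathcal F(k)$-measurable.
\end{itemize}
Ordered delays arise whenever each receiver keeps the newest packet it has seen. Different links may have unrelated stamps.

\section{Decentralized Cooperative Online Estimation Algorithm}
We consider the algorithm of \cite{WLZ} with equal gains:
\begin{align}\label{alg}
x_i(k+1)={}&x_i(k)+b(k)H_i^\top(k)\big(z_i(k)-H_i(k)x_i(k)\big)\nonumber\\
&+b(k)\sum_j a_{ij}(k)\big(x_j(\sigma_{ji}(k))-x_i(k)\big).
\end{align}
Proportional gains reduce to this case by rescaling $H_i$ and $z_i$. Put $R_i(k)=\sum_ja_{ij}(k)I_n+H_i^\top(k)H_i(k)$. The errors $e_i=x_i-x_0$ satisfy
\begin{equation}\label{err}
e_i(k+1)=e_i(k)+b(k)\Big[-R_i(k)e_i(k)+\sum_ja_{ij}(k)e_j(\sigma_{ji}(k))+H_i^\top(k)v_i(k)\Big].
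\end{equation}
We write $e$ for the stacked error and make the following assumptions.

\textbf{A1.a} The weights and the observation matrices are bounded by a constant.

\textbf{A1.b} There are constants $\bar a_{ij}$, $\hat a_{ij}$ and constant matrices $\Gamma_i$ with the following property. If $Z$ is any of the processes
\[
a_{ij}-\bar a_{ij},\qquad |a_{ij}|-\hat a_{ij},\qquad H_i^\top H_i-\Gamma_i,\qquad H_i^\top v_i,
\]
then almost surely there is $C<\infty$ such that
\[
\Big|\sum_{k=l}^{l'-1}Z(k)\Big|\le C\sqrt{l'-l}\,\log(l'+1)\qquad\text{for all }0\le l<l'.
\]

\textbf{A2} All $\bar a_{ij}\ge0$. For each $i$, the matrix $\sum_{j\in\mathcal V_i}\Gamma_j$ is positive definite, where $\mathcal V_i$ consists of $i$ and the nodes with a directed path to $i$ in the mean graph $[\bar a_{ij}]$.

The divergence results use one more assumption.

\textbf{A3} The pairs $([a_{ij}(k)],(H_i(k))_i)$ are i.i.d.\ in $k$. The noises $(v_i(k))_i$ are independent of them, and are i.i.d.\ zero-mean Gaussian vectors with positive definite covariance.

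The gain is subject to the following condition.

\textbf{C1} The sequence $b(k)$ is positive, nonincreasing and tends to zero, $\sum_kb(k)=\infty$, and $b(k)=O(b(2k))$.

\begin{remark}
\rm Assumption A1.b involves no independence. It follows from the Azuma--Hoeffding inequality and the Borel--Cantelli lemma whenever $Z$ is a uniformly conditionally sub-Gaussian martingale difference sequence plus the increments of a bounded sequence. In particular, A1.a and A3 imply A1.b, with $\bar a_{ij}=\E a_{ij}(k)$, $\hat a_{ij}=\E|a_{ij}(k)|$ and $\Gamma_i=\E H_i^\top(k)H_i(k)$.
\end{remark}

Let $\bar d_i=\sum_j\bar a_{ij}$ and $\bar R_i=\bar d_iI_n+\Gamma_i$. By A2, each $\bar R_i$ is positive definite. For $0\le s\le\infty$, set
\[
w_{ij}(s)=\max\{\bar a_{ij},\,e^{-s}\hat a_{ij}\}.
\]
Consider tuples $h=(h_1,\dots,h_N)$ of continuous functions on $\R^n$ with $h_i(t\xi)=|t|h_i(\xi)$, normed by $\|h\|=\max_i\max_{|\xi|=1}|h_i(\xi)|$. Let $\one$ be the tuple of Euclidean norms. Define the positive linear operator
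\begin{equation}\label{S}
(\cS_sh)_i(\xi)=\sum_jw_{ij}(s)\int_0^\infty h_j(e^{-t\bar R_i}\xi)\,dt .
\end{equation}
Let $r(s)$ be its spectral radius, and put
\begin{equation}\label{chi}
\chi=\inf\{s\ge0:\ r(s)<1\}.
\end{equation}
For $n=1$, $r(s)$ is the Perron root of the matrix $[w_{ij}(s)/\bar R_i]$. Lemma \ref{lemr} shows that $\chi$ is finite, and that $\chi>0$ exactly when $r(0)>1$. If the weights are never negative, then $r(0)<1$ and $\chi=0$.

\section{The Case With Ordered Delays}
The proofs for this section are in Appendix B. We begin with convergence.

\begin{theorem}\label{suff}
Suppose that A1.a, A1.b, A2 and C1 hold. If
\begin{equation}\label{above}
\liminf_{k\to\infty}\frac{\log^2(1/b(k))}{\log k}>2\chi,
\end{equation}
then there is an event of probability one on which $x_i(k)\to x_0$, $i\in\mathcal V$, for all initial estimates and all admissible ordered delays.
\end{theorem}

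The constant in (\ref{above}) cannot be lowered for any network with i.i.d.\ data and Gaussian noise.

\begin{theorem}\label{nec}
Suppose that A1.a, A2, A3 and C1 hold. If
\begin{equation}\label{below}
\limsup_{k\to\infty}\frac{\log^2(1/b(k))}{\log k}<2\chi,
\end{equation}
then for any initial estimates there are causal ordered delays under which $\limsup_k|e(k)|=\infty$ almost surely. These delays are at most $k^{1-\delta}$ for some $\delta\in(0,1)$.
\end{theorem}

The stamps in Theorem \ref{nec} depend on the signs of the present weights and on past estimates, hence on past noise.

\begin{remark}
\rm The following count explains the threshold; the proofs do not rely on it. Suppose that a link delivers a high value when its weight is positive and a low value when its weight is negative. The link then acts with strength $\hat a_{ij}$ instead of $\bar a_{ij}$. Under ordering, a value that has been passed cannot be read again. So one amplified oscillation uses up about $1/b$ earlier ones, and each such conversion gains a factor $e^{\chi}$ in amplitude at best. The noise supplies at most $k$ oscillations, of size about $\sqrt b$. Raising them to size one takes $\log(1/b)/(2\chi)$ conversions. The supply suffices when $(1/b)^{\log(1/b)/(2\chi)}<k$.
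\end{remark}

For polynomial gains, the left side of (\ref{above}) is infinite, so $\chi$ need not be known. We state this for Markovian switching, a case treated without delays in \cite{WLZ}.

\begin{corollary}\label{markov}
Let the weights and observation matrices be bounded functions of a uniformly ergodic Markov chain. Let the noises be i.i.d., zero-mean, sub-Gaussian and independent of the chain. Suppose that the stationary mean of the adjacency matrix is nonnegative with a strongly connected graph, and that the stationary mean of $\sum_iH_i^\top H_i$ is positive definite. If $b(k)=b_0(k+1)^{-\tau}$ with $b_0>0$ and $0<\tau\le1$, then the conclusion of Theorem \ref{suff} holds.
\end{corollary}

\section{The Case With Unordered Delays}
Without ordering, the mean absolute weights decide the outcome, and decreasing the gain does not help. The proof is in Appendix C.

\begin{theorem}\label{unord}
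Suppose that A1.a, A1.b, A2 and C1 hold.

(i) If $r(0)<1$ and $\liminf_k\log^2(1/b(k))/\log k>0$, then the conclusion of Theorem \ref{suff} holds for all admissible delays, ordered or not.

(ii) Suppose that $r(0)>1$, that A3 holds, and that the initial estimates of each node affinely span $\R^n$. Then there are admissible causal delays under which $\limsup_k|e(k)|=\infty$ almost surely.
\end{theorem}

\section{Example}
Let $N=2$, $n=1$, $H_1=1$, $H_2=0$ and $a_{12}=1$. Let $a_{21}(k)$ be i.i.d., equal to $5$ or $-3$ with probability $1/2$ each, and let the noises be as in A3. The mean graph is balanced, and node 2 can learn only through its link. Here $\bar a_{21}=1$, $\hat a_{21}=4$, $\bar R_1=2$ and $\bar R_2=1$, so
\[
r(s)=\big(\tfrac12\max\{1,4e^{-s}\}\big)^{1/2},\qquad \chi=\log2.
\]
By Theorem \ref{unord}, unordered delays defeat every gain satisfying C1. With admissible ordered delays, every gain $b_0(k+1)^{-\tau}$, $0<\tau\le1$, succeeds. The gain $\exp(-c\sqrt{\log(k+2)})$ succeeds against all such delays if $c>\sqrt{2\log2}\approx1.177$, and it does not if $0<c<\sqrt{2\log2}$.

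\section{Conclusion}
For data with fixed long-run means and proportional gains, we have answered the question of \cite{WLZ} on time-stamp ordering. Under our assumptions, ordering removes every restriction on the size of admissible delays and on their correlation with the data, as soon as the gain satisfies (\ref{above}). For i.i.d.\ data with Gaussian noise, the constant $2\chi$ is exact.

We have not treated the boundary between (\ref{above}) and (\ref{below}), the case $r(0)=1$ without ordering, or mean square convergence. It would also be useful to know the threshold when the innovation gain decays faster than the consensus gain, and when the stamps must be independent of the measurement noise.

\appendices
\section{Several Useful Lemmas}
\begin{lemma}\label{lemr}
Suppose that A1.a, A1.b and A2 hold.

(i) $r(\infty)<1$ and $\chi<\infty$. Moreover, $r(s)<1$ for $s>\chi$, $r(s)>1$ for $0\le s<\chi$, and $\chi>0$ if and only if $r(0)>1$.

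(ii) If $r(s)<1$, there are $\rho<1$ and a tuple of norms $h^\circ$ with $\cS_sh^\circ\le\rho h^\circ$.

(iii) If $r(s)>0$, there is a nonzero tuple of seminorms $h^*$ with $\cS_sh^*=r(s)h^*$.
\end{lemma}
\begin{proof}
By positivity, $\|\cS_s^l\|=\|\cS_s^l\one\|$.

(i) For $|\xi|=1$, induction on $l$ gives
\[
(\cS_\infty^{l+1}\one)_i(\xi)\le\bar d_i\int_0^\infty e^{-\bar d_it}|e^{-t\Gamma_i}\xi|\,dt\le1 .
\]
If the left side equals 1, then $\Gamma_i\xi=0$, and $(\cS_\infty^l\one)_j(\xi)=1$ whenever $\bar a_{ij}>0$. Hence $(\cS_\infty^N\one)_i(\xi)=1$ would give $\Gamma_j\xi=0$ for all $j\in\mathcal V_i$, contrary to A2. By compactness, $\|\cS_\infty^N\|<1$. By continuity, $\|\cS_s^N\|<1$ for large $s$.

The function $r$ is nonincreasing. Each $(\cS_s^l\one)_i(\xi)$ is a nonnegative combination of products of the log-convex functions $w_{ij}(s)$. As in Kingman's argument \cite{Kingman}, H\"older's inequality gives $r(\theta s+(1-\theta)s')\le r(s)^\theta r(s')^{1-\theta}$ for $0<\theta<1$. Taking $s'$ large shows that if $r(s)\le1$, then $r<1$ on $(s,\infty)$. Together with $r(s)\ge e^{-s}r(0)$, this proves (i).

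(ii), (iii) For $z>r(s)$, the tuple of norms $h^z=\sum_{l\ge0}z^{-l}\cS_s^l\one$ satisfies $\cS_sh^z=z(h^z-\one)$. Taking $z<1$ gives (ii). For tuples of seminorms, $\|h\|$ is comparable to the sum of the values of all $h_i$ at the coordinate vectors, and this sum is additive in $h$. Since $\|\cS_s^l\one\|\ge r(s)^l$, it follows that $\|h^z\|\to\infty$ as $z\downarrow r(s)$. The tuples $h^z/\|h^z\|$ are equicontinuous, and any limit point gives (iii).
\end{proof}

\begin{lemma}\label{lemm}
Suppose that A1.a, A2 and A3 hold and the delays are causal. Let $\mu=\min_i\lambda_{\min}(\bar R_i)$, and let $\E$ denote expectation given $\mathcal F(K-1)$. For $k\ge K$ and sufficiently small $b(k)$,
\begin{align}
\E e_i(k+1)&=(I_n-b(k)\bar R_i)\E e_i(k)+b(k)\sum_j\E[a_{ij}(k)e_j(\sigma_{ji}(k))],\label{mean}\\
\E|e_i(k+1)|^2&\le(1-\mu b(k))\E|e_i(k)|^2+Cb(k)\Big(1+\max_j\E|e_j(\sigma_{ji}(k))|^2\Big).\label{second}
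\end{align}
\end{lemma}
\begin{proof}
The data at time $k$ are independent of $\mathcal F(k-1)$, and $e_i(k)$ is $\mathcal F(k-1)$-measurable. This gives (\ref{mean}), and also
\[
\E|(I_n-b(k)R_i(k))e_i(k)|^2\le(1-2\mu b(k)+Cb^2(k))\E|e_i(k)|^2.
\]
Apply $|y+y'|^2\le(1+\epsilon)|y|^2+(1+\epsilon^{-1})|y'|^2$ to (\ref{err}) with $\epsilon=\mu b(k)/2$ to get (\ref{second}).
\end{proof}

\begin{lemma}[{L\'evy; \cite[Theorem 12.15]{Williams}}]\label{levy}
If events $A_l$ are adapted to a filtration $\mathcal G_l$, then almost surely on $\{\sum_l\mathbb P(A_l\mid\mathcal G_{l-1})=\infty\}$ infinitely many $A_l$ occur.
\end{lemma}

\section{Proofs in Section IV}
\subsection{A norm adapted to ordered delays}
Assume the hypotheses of Theorem \ref{suff}, and fix a sample path on which A1.a and A1.b hold. The argument is deterministic from now on.

Choose $s>\chi$ and $c>0$ such that $2s<c^2$ and $c^2$ is less than the left side of (\ref{above}). Then choose $\gamma$ and $\kappa$ with
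\[
2/c<\gamma<c/s,\qquad 1/\gamma<\kappa<c/2 .
\]
Call $[2^q,2^{q+1})$ the $q$th \emph{block}. Put $\omega_q=\sqrt{q\log2}$, $p_q=\gamma\omega_q$ and $\eta_q=e^{-\kappa\omega_q}$. Let $m_q$ be the largest power of 2 not exceeding $e^{c\omega_q}$. These choices give
\begin{equation}\label{par}
\begin{gathered}
\sum_q2^q\eta_q^{p_q}<\infty,\qquad q^2m_q^{-1/2}=o(\eta_q),\qquad q^2e^{sp_q}=o(m_q),\\
b(2^q)m_q\to0,\qquad m_q^{1/p_q}\le e^{c/\gamma}.
\end{gathered}
\end{equation}

Let $k_0=2^{q_0}$ be large, and let $T>k_0$ be a power of 2. Below, $o(1)$ tends to zero as $q_0\to\infty$. Both $o(1)$ and the constants $C$ are uniform in $q\ge q_0$, in $T$ and in the delays. Set $p(k)=p_q$ on block $q\ge q_0$, and $p(k)=p_{q_0}$ for $k<k_0$.

An \emph{atom} is a real sequence $u=\sum_Iu_I1_I$ on $[-d_0,T)$, where the intervals $I$, called its \emph{pieces}, form a partition and
\[
\sum_I|u_I|^{p(\min I)}\le1.
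\]
Let $\|\cdot\|_U$ be the norm whose unit ball is the convex hull of the atoms. Clearly $\sup|u|\le\|u\|_U$. The norm has three further properties.

(U1) If $\sum_I(|u_I|/\alpha)^{p(\min I)}\le3$, then $\|\sum_Iu_I1_I\|_U\le3^{1/p_{q_0}}\alpha=(1+o(1))\alpha$.

(U2) If $\sigma(k)\le k$ is nondecreasing on a final segment of $[-d_0,T)$, and $u\circ\sigma$ is extended by zero before it, then $\|u\circ\sigma\|_U\le\|u\|_U$. Indeed, the preimage of a piece is empty or an interval that starts no earlier. Since $|u_I|\le1$ and $p$ is nondecreasing, atoms are mapped to atoms.

(U3) If $u=0$ before $k_0$ and $|u|\le\alpha\eta_q$ on each block $q\ge q_0$, then $\|u\|_U\le\alpha$. To see this, take single instants as pieces and use (\ref{par}).

Split each block $q\ge q_0$ into \emph{cells} of length $m_q$. For a subinterval $I$ of a cell $J$, write
\[
[g]_I=\frac{\sum_{k\in I}b(k)g(k)}{\sum_{k\in J}b(k)}.
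\]
Define two linear operators, which give zero before $k_0$, by
\[
(Pg)(k)=[g]_J,\qquad (Qg)(k)=\sum_{l=\min J}^{k-1}b(l)\,(g-Pg)(l),\qquad k\in J.
\]
Then $(Qg)(k+1)-(Qg)(k)=b(k)(g-Pg)(k)$ for all $k\ge k_0$.

Let $Z$ be a process from A1.b, or $R_i-\bar R_i$, and let $J$ be a cell in block $q$. Summation by parts and C1 give
\begin{equation}\label{Z1}
|[Z]_I|\le Cq\sqrt{|I|}/m_q\qquad\text{for all intervals }I\subset J.
\end{equation}
Suppose that the supremum plus the total variation of $y$ on $J$ is at most $V$. A second summation by parts, together with $\sum_{k\in J}b(k)\le1$, gives
\begin{equation}\label{Z2}
|P(Zy)|+|Q(Zy)|\le Cq\,m_q^{-1/2}V\quad\text{on }J.
\end{equation}

The next lemma is the main estimate. It says that in this norm a random weight acts with strength $w_{ij}(s)$ rather than $\hat a_{ij}$.

\begin{lemma}\label{key}
For every link and every real sequence $u$,
\[
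\|P(a_{ij}u)\|_U\le(w_{ij}(s)+o(1))\|u\|_U,\qquad \|Q(a_{ij}u)\|_U\le o(1)\|u\|_U .
\]
\end{lemma}
\begin{proof}
We drop the indices $i,j$. By linearity, we may assume that $u$ is an atom. Call a cell \emph{quiet} if it lies in one piece, and \emph{active} otherwise.

On a quiet cell $u$ is constant. By (\ref{Z2}) and (\ref{par}), both $P(au)-\bar au$ and $Q(au)=Q((a-\bar a)u)$ are $o(1)\eta_q$ there. By (U3), these terms have norm $o(1)$.

For an active cell $J$ in block $q$, define $\alpha_J\ge0$ by
\[
\alpha_J^{p_q}=\sum_{I:\,I\cap J\ne\emptyset}|u_I|^{p_q}.
\]
A piece meets at most two active cells, so
\begin{equation}\label{two}
\sum_{J\text{ active}}\alpha_J^{p(\min J)}\le2 .
\end{equation}
Call a piece meeting $J$ \emph{large} if $|u_I|>e^{-s}\alpha_J$. There are at most $e^{sp_q}$ large pieces. They and the gaps between them divide $J$ into at most $3e^{sp_q}$ intervals $I'$. On a large piece $u$ is constant, so $|[au]_{I'}|\le\alpha_J|[a]_{I'}|$. On a gap, $|[au]_{I'}|\le e^{-s}\alpha_J[\,|a|\,]_{I'}$. In both cases (\ref{Z1}) gives
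\[
|[au]_{I'}|\le\alpha_J\big(w(s)[1]_{I'}+Cq\sqrt{|I'|}/m_q\big).
\]
Summing, and using the Cauchy--Schwarz inequality and (\ref{par}), we get
\[
|[au]_J|\le\alpha_J\Big(w(s)+Cq\sqrt{e^{sp_q}/m_q}\Big)=(w(s)+o(1))\alpha_J .
\]
Now consider the sequence equal to $P(au)$ on active cells and to $\bar au$ on quiet cells. The quiet cells inside a piece of $u$ form one interval, and $\bar a\le w(s)$. By (\ref{two}) and (U1), this sequence has norm at most $w(s)+o(1)$. This proves the first bound.

On an active cell, $|Q(au)|\le Cb(2^q)m_q\alpha_J$. Split the cell into its $m_q$ instants. Since $m_q^{1/p_q}\le e^{c/\gamma}$, (\ref{two}) shows that (U1) applies with $\alpha=Ce^{c/\gamma}\sup_{q\ge q_0}b(2^q)m_q=o(1)$. This proves the second bound.
\end{proof}

\subsection{Convergence}
\begin{proof}[\textbf{Proof of Theorem \ref{suff}}]
\emph{Step 1: the loop operator is a contraction.} Put $t_k=\sum_{l<k}b(l)$. For $k\ge k_0$ and $0<t\le t_k-t_{k_0}$, let $\pi_t(k)$ be the integer $l$ with $t_l\le t_k-t<t_{l+1}$. Define
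\[
(F_ig)(k)=\int_0^{t_k-t_{k_0}}e^{-t\bar R_i}g(\pi_t(k))\,dt ,
\]
and set $F_ig=0$ before $k_0$. Each $\pi_t$ is nondecreasing, with $\pi_t(k)<k$. By (U2),
\begin{equation}\label{F}
\|\xi^\top F_ig\|_U\le\int_0^\infty\|(e^{-t\bar R_i}\xi)^\top g\|_U\,dt .
\end{equation}
Let $L_ig=Qg+F_i(Pg-\bar R_iQg)$. For a tuple $y=(y_1,\dots,y_N)$ of $\R^n$-valued sequences, put
\[
(\cT y)_i=L_i\Big(\sum_ja_{ij}\cdot(y_j\circ\sigma_{ji})\Big),\qquad h[y]_i(\xi)=\|\xi^\top y_i\|_U .
\]
By (U2), Lemma \ref{key} and (\ref{F}),
\[
h[\cT y]\le\cS_sh[y]+o(1)\|h[y]\|\,\one .
\]
Since $r(s)<1$, we may take $h^\circ$ and $\rho$ from Lemma \ref{lemr}(ii). Define
\[
\|y\|_*=\max_i\max_{|\xi|=1}\frac{h[y]_i(\xi)}{h_i^\circ(\xi)}.
\]
Then $\sup|y|\le C\|y\|_*$ and
\begin{equation}\label{contr}
\|\cT y\|_*\le(\rho+o(1))\|y\|_* .
\end{equation}

\emph{Step 2: the error equation.} Write (\ref{err}) as $e_i(k+1)=(I_n-b(k)\bar R_i)e_i(k)+b(k)g_i(k)$, where
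\[
g_i=\sum_ja_{ij}\cdot(e_j\circ\sigma_{ji})+g_i',\qquad g_i'=-(R_i-\bar R_i)e_i+H_i^\top v_i .
\]
Put $y_i=e_i-Qg_i$ and $\tilde g_i=Pg_i-\bar R_iQg_i$. For $k\ge k_0$,
\begin{align*}
y_i(k+1)&=(I_n-b(k)\bar R_i)y_i(k)+b(k)\tilde g_i(k)\\
&=e^{-b(k)\bar R_i}y_i(k)+\int_0^{b(k)}e^{-t\bar R_i}dt\;\big(\tilde g_i(k)+\delta_i(k)\big).
\end{align*}
The second equality defines $\delta_i$, and $|\delta_i|\le Cb(|y_i|+|\tilde g_i|)$. Solving this recursion gives
\begin{equation}\label{fix}
e=\cT e+f^0+f^1,\qquad f_i^1=L_ig_i'+F_i\delta_i .
\end{equation}
Here $f_i^0(k)=e_i(k)$ for $k<k_0$, and $f_i^0(k)=e^{-(t_k-t_{k_0})\bar R_i}e_i(k_0)$ for $k\ge k_0$.

\emph{Step 3: boundedness.} Let $B=1+\sup_{k<T}|e(k)|$. On block $q$, A1.b gives $|H_i^\top v_i|\le Cq$, so $|g_i|\le CqB$. Hence the variation of $e_i$ on a cell is at most $Cb(2^q)m_q\,qB\le CqB$. By (\ref{Z2}) and (\ref{par}),
\begin{equation}\label{small}
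|Pg_i'|+|Qg_i'|+|\delta_i|\le Cq^2m_q^{-1/2}B=o(1)\eta_qB\quad\text{on block }q .
\end{equation}
So (U3) and (\ref{F}) give $\|f^1\|_*\le o(1)(1+\|e\|_*)$.

Fix $q_0$ so large that $\rho$ plus this $o(1)$ and the one in (\ref{contr}) is less than 1. In an eigenbasis of $\bar R_i$, each coordinate of $f_i^0$ is monotone and of constant sign after $k_0$. Such a sequence is a nonnegative combination of indicators of intervals with total weight $1$, times its first value. Hence $\|f^0\|_*$ is bounded independently of $T$. By (\ref{fix}), so is $\|e\|_*$. In particular, $e$ is bounded.

\emph{Step 4: convergence.} The operators $F_i$ map sequences tending to zero to sequences tending to zero, because $t_k\to\infty$. So does $\cT$, because the weights are bounded and the delays are admissible. By (\ref{small}), $f=f^0+f^1$ tends to zero. For every $l\ge1$,
\[
e=\sum_{l'<l}\cT^{l'}f+\cT^le .
\]
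Thus $\limsup_k|e(k)|\le\sup_k|(\cT^le)(k)|$. By (\ref{contr}) and Step 3, the right side tends to zero as $l\to\infty$. The only exceptional event was the one on which A1.a or A1.b fails, and it does not depend on the delays or the initial estimates.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{markov}}]
For a uniformly ergodic chain, the Poisson equation of a bounded function has a bounded solution. So a centered bounded function of the chain is a bounded martingale difference plus the increment of a bounded sequence. Given the chain, the vectors $H_i^\top(k)v_i(k)$ are independent, centered and uniformly sub-Gaussian. Hence A1.b holds with the stationary means, by Remark 1. Assumptions A1.a and A2 and Condition C1 are immediate. Finally, (\ref{above}) holds because $\chi<\infty$.
\end{proof}

\subsection{Divergence}
\begin{proof}[\textbf{Proof of Theorem \ref{nec}}]
Choose $s\in(0,\chi)$ and $\epsilon>0$ such that $1+2\epsilon$ times the left side of (\ref{below}) is less than $2s$. By Lemma \ref{lemr}, $r(s)>1$. Fix $\rho\in(1,r(s))$, and take $h^*$ from Lemma \ref{lemr}(iii). Call the link from $j$ to $i$ \emph{fast} if $e^{-s}\hat a_{ij}>\bar a_{ij}$. Put $a_{ij}^\pm=\E\max\{\pm a_{ij}(k),0\}$, so that $\bar a_{ij}=a_{ij}^+-a_{ij}^-$ and $\hat a_{ij}=a_{ij}^++a_{ij}^-$.

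We construct stamps on a window $[K,K')$, where $K$ is large. Set
\[
\beta=\log(1/b(K)),\qquad m=\lceil\beta^2e^\beta\rceil,\qquad G=\lceil(\tfrac12+\epsilon)\beta/s\rceil .
\]
Here $o(1)$ refers to $K\to\infty$.

\emph{Step 1: slots.} A \emph{slot} is an interval $[k',k'')\subset[K,2K)$ of length $m$. By C1, the sum of $b$ over a slot is at least $\beta^2/C$. For $k$ in the slot and $I$ a subinterval, let
\[
\Psi_i(k)=b(k)\prod_{l=k+1}^{k''-1}(I_n-b(l)\bar R_i),\qquad \Psi_i(I)=\sum_{k\in I}\Psi_i(k).
\]
Then $\sum_k|\Psi_i(k)|\le1/\mu$, and $\Psi_i([k',k''))=\bar R_i^{-1}+o(1)$.

Let $M$ be a large integer. Cut the slot into segments $I_0,\dots,I_M$, numbered backwards from its end. Do this so that, for $\alpha<M$, the sum of $b$ over $I_0\cup\dots\cup I_\alpha$ is within $b(K)$ of $(\alpha+1)/\sqrt M$. Then, uniformly over slots,
\begin{equation}\label{riem}
\Psi_i(I_\alpha)=\int_{\alpha/\sqrt M}^{(\alpha+1)/\sqrt M}e^{-t\bar R_i}dt+o(1),\qquad \alpha<M.
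\end{equation}
We claim that $M$ can be fixed so that, for all large $K$, all $i$ and all $\xi$,
\begin{equation}\label{grow}
\sum_jw_{ij}(s)\sum_{\alpha=0}^Mh_j^*(\Psi_i(I_\alpha)\xi)\ge\rho\,h_i^*(\xi).
\end{equation}
Let $w_{ij}(s)>0$. If $h_i^*(\xi)=0$, the eigenvalue equation gives $h_j^*(e^{-t\bar R_i}\xi)=0$ for all $t\ge0$. Then $h_j^*(\Pi\xi)=0$ for each spectral projection $\Pi$ of $\bar R_i$. In finite dimension this implies $h_j^*(\Pi\xi)\le Ch_i^*(\xi)$ for all $\xi$. Therefore
\[
h_j^*(A\xi)\le C|A|\,h_i^*(\xi)\quad\text{for every matrix $A$ that is a function of }\bar R_i .
\]
Apply this to $A=e^{-t\bar R_i}-\sqrt M\,\Psi_i(I_\alpha)$ on the $\alpha$th interval in (\ref{riem}), and to $A=e^{-t\bar R_i}$ for $t>\sqrt M$. Integration shows that the left side of (\ref{grow}) is at least $(r(s)-CM^{-1/2}-o(1))h_i^*(\xi)$. The claim follows.

\emph{Step 2: a tree of slots.} Put $g_1=\lceil sG/\log\rho\rceil$ and $g_2=g_1+N-1$; both are $O(\beta)$. We build an ordered rooted tree of depth $g_2$. Each vertex $\nu$ has a label $i_\nu\in\mathcal V$ and a \emph{rank}, which is the number of fast edges between it and the root. The root has a label $i_0$ for which $h_{i_0}^*\ne0$. A vertex with label $i$ and depth less than $g_2$ has, for each $j\ne i$, one group of children with label $j$:
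\begin{itemize}
\item If the link from $j$ to $i$ is fast and the rank of the vertex is less than $G$, the group has $2m$ children, joined by fast edges. There is one pair, marked $+$ and $-$, for each instant of a slot.
\item Otherwise the group has $M+1$ children, one for each segment of a slot.
\end{itemize}
Within a group, the children are ordered by the time of their instant or segment. Within a level, the vertices are ordered first by their parents.

Give each vertex its own slot. Place the slots consecutively from time $K$, the deepest level first and the root last, keeping the order within each level. Let $K'$ be the right endpoint of the root's slot. There are at most $(g_2+1)(N(M+2))^{g_2}m^G$ vertices, so
\begin{equation}\label{len}
\log(K'-K)\le\Big(\frac{1+2\epsilon}{2s}+o(1)\Big)\beta^2\le(1-\delta)\log K
\end{equation}
for some $\delta\in(0,1)$ and all large $K$. In particular, all slots lie in $[K,2K)$.

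Attach vectors $\xi_\nu$ to the vertices, starting from a fixed $\xi_0$ at the root with $h_{i_0}^*(\xi_0)=1$. Let $\nu$ have label $i$, and form $\Psi_i$ on its slot. Its children with label $j$ receive
\[
\pm a_{ij}^\pm\Psi_i(k)\xi_\nu\quad\text{(the pair for instant $k$)},\qquad\text{or}\qquad \bar a_{ij}\Psi_i(I_\alpha)\xi_\nu\quad\text{(segment $I_\alpha$)}.
\]
The norms of the vectors of all children of $\nu$ add up to at most $C|\xi_\nu|$. Hence
\begin{equation}\label{mass}
\sum_\nu|\xi_\nu|\le e^{C\beta}.
\end{equation}

\emph{Step 3: one level is heavy.} Give $\nu$ the mass $\rho^{-\mathrm{depth}(\nu)}e^{-s\,\mathrm{rank}(\nu)}h_{i_\nu}^*(\xi_\nu)$. By (\ref{grow}) and the triangle inequality, the children of a vertex of rank less than $G$ have in total at least its mass. Call a vertex \emph{terminal} if it is the first on its branch with rank $G$ or depth $g_1$. The terminal vertices have total mass at least 1. At each of them, $\rho^{-\mathrm{depth}}e^{-s\,\mathrm{rank}}\le e^{-sG}$. Therefore
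\begin{equation}\label{term}
\sum_{\nu\text{ terminal}}|\xi_\nu|\ge e^{sG}/C .
\end{equation}

Define seminorms by $\phi_i^0(\xi)=|\Gamma_i\xi|$ and
\[
\phi_i^{l+1}(\xi)=|\Gamma_i\xi|+\sum_j\bar a_{ij}\phi_j^l(\bar R_i^{-1}\xi).
\]
If $\Gamma_i\xi=0$, then $\bar R_i^{-1}\xi$ is a positive multiple of $\xi$. So by A2, every $\phi_i^{N-1}$ is a norm. The vectors of the children of $\nu$ with label $j$ add up to $\bar a_{i_\nu j}(\bar R_{i_\nu}^{-1}+o(1))\xi_\nu$. By induction on $l<N$, the sum of $|\Gamma_{i_{\nu'}}\xi_{\nu'}|$ over $\nu'=\nu$ and the descendants of $\nu$ at most $l$ levels below is at least $\phi_{i_\nu}^l(\xi_\nu)-o(1)|\xi_\nu|$, whenever these levels exist.

Distinct terminal vertices have disjoint sets of descendants. So (\ref{term}) gives $\sum_\nu|\Gamma_{i_\nu}\xi_\nu|\ge e^{sG}/C$. Hence there is a depth $g\le g_2$ with
\begin{equation}\label{heavy}
\sum_{\mathrm{depth}(\nu)=g}|\Gamma_{i_\nu}\xi_\nu|\ge\frac{e^{sG}}{C\beta},
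\end{equation}
and $g\ge1$ for large $K$. Discard the deeper vertices, leaving their slots idle. Call the vertices of depth $g$ \emph{leaves}. Everything so far is deterministic.

\emph{Step 4: two policies.} Each vertex \emph{offers} a time $\tau_\nu$. A vertex that is not a leaf offers the right endpoint of its slot. A leaf offers one of the two endpoints of its slot. Under policy $\oplus$ it offers the one at which $\xi_\nu^\top e_{i_\nu}$ is larger, and under policy $\ominus$ the one at which it is smaller. Ties go to the left endpoint.

All stamps equal $K$ until the last leaf slot has ended. Afterwards, let $k$ lie in the slot of a vertex with label $i$. Then $\sigma_{ji}(k)$ is the time offered by one of its children with label $j$:
\begin{itemize}
\item in a group of pairs, the $+$ child for instant $k$ if $a_{ij}(k)\ge0$, and the $-$ child otherwise;
\item in a group of segments, the child whose segment contains $k$.
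\end{itemize}
Links into the other nodes keep their previous stamps. These stamps are causal and lie in $[K,k]$. They are ordered, because each link visits the slots of the children in chronological order.

Fix $\Lambda\ge1$ and suppose that $|e(K)|\le\Lambda$. Expectations below are conditional on $\mathcal F(K-1)$, and $K$ is large depending on $\Lambda$. A stamp used during a level equals $K$, or is one of at most four deterministic times no later than the start of that level. So $\E|e_j(\sigma_{ji}(k))|^2$ is at most four times the largest second moment up to the start of the level. By (\ref{second}), one plus this largest second moment grows by at most a constant factor per level. Under both policies, therefore,
\begin{equation}\label{mom}
\E|e(k)|^2\le e^{C\beta},\qquad K\le k\le K'.
\end{equation}

\emph{Step 5: the policies produce very different means.} Let $\nu$ have label $i$ and slot $[k',k'')$, and suppose that it is not a leaf. The values offered by its children are $\mathcal F(k'-1)$-measurable. Iterating (\ref{mean}) gives, under either policy,
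\[
\E\,\xi_\nu^\top e_i(\tau_\nu)=\sum_{\nu'\text{ child of }\nu}\E\,\xi_{\nu'}^\top e_{i_{\nu'}}(\tau_{\nu'})+\xi_\nu^\top\prod_{l=k'}^{k''-1}(I_n-b(l)\bar R_i)\,\E e_i(k').
\]
The product has norm at most $e^{-\beta^2/C}$. By (\ref{mass}) and (\ref{mom}), the last terms add up to $o(1)$ over the whole tree. The two policies agree until the leaf slots have ended. Consequently,
\begin{equation}\label{diff}
\E^{\oplus}\xi_0^\top e_{i_0}(K')-\E^{\ominus}\xi_0^\top e_{i_0}(K')=\sum_{\nu\text{ leaf}}\E\big|\xi_\nu^\top\big(e_{i_\nu}(k_\nu'')-e_{i_\nu}(k_\nu')\big)\big|+o(1),
\end{equation}
where $[k_\nu',k_\nu'')$ is the slot of $\nu$.

Consider a leaf with label $i$, vector $\xi$ and slot $[k',k'')$. Condition on $\mathcal F(k'-1)$ and on the weights and observation matrices in the slot. Since all stamps equal $K$, the variable $Y=\xi^\top(e_i(k'')-e_i(k'))$ is then Gaussian. Its variance is at least
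\[
C^{-1}\sum_{k=k'}^{k''-1}b^2(k)\,|H_i(k)\Phi^\top(k)\xi|^2,
\]
where $\Phi(k)=(I_n-b(k''-1)R_i(k''-1))\cdots(I_n-b(k+1)R_i(k+1))$. The mean absolute value of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Keep only the last $m'=\lfloor e^\beta\rfloor$ instants. By C1 and the Cauchy--Schwarz inequality,
\[
\E|Y|\ge\frac{e^{-\beta}}{C\sqrt{m'}}\sum_{k=k''-m'}^{k''-1}\E|H_i(k)\Phi^\top(k)\xi| .
\]
The matrices $H_i(k)$ and $\Phi(k)$ are independent, and $H_i(k)$ is bounded. Jensen's inequality gives
\[
\E|H_i(k)\Phi^\top(k)\xi|\ge C^{-1}\big|\E[H_i^\top(k)H_i(k)\Phi^\top(k)]\xi\big|=C^{-1}|\Gamma_i\,\E\Phi^\top(k)\,\xi|.
\]
The matrix $\E\Phi(k)$ is a product of factors $I_n-b(l)\bar R_i$ whose gains add up to at most 1. So it commutes with $\Gamma_i$ and has a bounded inverse. We obtain $\E|Y|\ge e^{-\beta/2}|\Gamma_i\xi|/C$. By (\ref{heavy}) and the choice of $G$, the right side of (\ref{diff}) is at least
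\[
\frac{e^{\epsilon\beta}}{C\beta}-o(1),
\]
which tends to infinity.

\emph{Step 6: repetition.} On $[K,K')$, use the policy with the larger conditional expectation of $|e(K')|$. This choice is $\mathcal F(K-1)$-measurable and does not depend on $\Lambda$. By Step 5, $\E|e(K')|\ge2\Lambda$ for large $K$. The Cauchy--Schwarz inequality, (\ref{mom}) and $\beta=O(\sqrt{\log K})$ then give
\[
\mathbb P\big(|e(K')|>\Lambda\mid\mathcal F(K-1)\big)\ge\frac{\Lambda^2}{\E|e(K')|^2}\ge e^{-C\beta}\ge K^{-\delta}
\]
on the event $|e(K)|\le\Lambda$.

Use zero delays up to a large time $K_0$, and then consecutive windows $[K_l,K_{l+1})$. The resulting delays are causal and ordered. By (\ref{len}), they are at most $k^{1-\delta}$, and
\[
\sum_lK_l^{-\delta}\ge\sum_l\frac{K_{l+1}-K_l}{K_l}=\infty .
\]
By Lemma \ref{levy}, the event that $|e(K_l)|\le\Lambda$ for all large $l$ has probability zero. Letting $\Lambda$ run through the positive integers completes the proof.
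\end{proof}

\section{Proofs in Section V}
\begin{proof}[\textbf{Proof of Theorem \ref{unord}}]
(i) Choose $c>0$ with $c^2$ less than the given lower limit, and $0<\kappa<c/2$. Define $m_q$, $\eta_q$, $P$ and $Q$ as in Appendix B. Repeat the proof of Theorem \ref{suff} with $s=0$ and with the supremum norm in place of $\|\cdot\|_U$. Then (U2) holds for arbitrary stamps, and (U3) is trivial. Lemma \ref{key} is replaced by
\[
|P(a_{ij}u)|\le(\hat a_{ij}+o(1))\sup|u|,\qquad |Q(a_{ij}u)|\le Cb(2^q)m_q\sup|u|,
\]
which follow from (\ref{Z1}) and A1.a. Since $w_{ij}(0)=\hat a_{ij}$, Steps 1--4 apply unchanged.

(ii) We store extreme values and reread them, as in the necessity argument of Chazan and Miranker \cite{CM}. The \emph{width} of a finite set $\mathcal K\subset\R^n$ is the seminorm $\xi\mapsto\max_{y,y'\in\mathcal K}\xi^\top(y-y')$. By hypothesis, the sets of initial errors have widths at least $c\one$ for some $c>0$. Fix $\theta\in(1/r(0),1)$, and put $h^l=c\,\theta^l\cS_0^l\one$. Then $\|h^l\|\ge c(\theta r(0))^l\to\infty$. By (\ref{S}) and induction, each $h_i^l$ is either a norm or identically zero.

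Suppose that finite sets $\mathcal K_j$ of past errors of the nodes $j$ have widths at least $h_j^l$. We produce sets of later errors with widths at least $h^{l+1}$, reading only values from the $\mathcal K_j$ in the meantime.

Fix a node $i$ and a unit vector $\xi$. Take an interval $[k',k'')$ on which the gain is small, and form $\Psi_i$ on it as in Appendix B. At time $k$, let node $i$ read a point $y\in\mathcal K_j$ that maximizes $a_{ij}(k)\xi^\top\Psi_i(k)y$. Condition on $\mathcal F(k'-1)$, and let $k''\to\infty$. By (\ref{mean}), $\limsup|\E e_i(k'')|$ is bounded by a constant depending only on the sets $\mathcal K_j$, and
\[
\E\,\xi^\top e_i(k'')\to\sum_j\int_0^\infty\E\max_{y\in\mathcal K_j}a_{ij}(0)\,\xi^\top e^{-t\bar R_i}y\;dt ,
\]
where the expectation on the right is over the law of $a_{ij}(0)$ only. The limits for $\xi$ and $-\xi$ add up to at least $(\cS_0h^l)_i(\xi)$.

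The centered error $\tilde e=e_i-\E e_i$ satisfies $\tilde e(k+1)=(I_n-b(k)\bar R_i)\tilde e(k)+b(k)\zeta(k)$. Here the $\zeta(k)$ are martingale differences, whose second moments are bounded uniformly in $k$ and $k''$ by (\ref{second}). By C1, $\tilde e(k'')\to0$ in mean square.

Run such intervals one after another, for every $i$ and every $\xi$ in a finite symmetric net of the unit sphere. Let $\epsilon>0$. If the net is fine enough and the intervals are long enough, then with conditional probability at least $1/2$ the sets of end values have widths at least $\cS_0h^l-\epsilon\one$. For small $\epsilon$, their widths are then at least $\theta\cS_0h^l=h^{l+1}$, because each component of $\cS_0h^l$ is a norm or zero. Repeat this round until it succeeds, which happens almost surely, and then replace the $\mathcal K_j$ by the new sets.

The resulting stamps are causal. They tend to infinity, because each stage reads only values computed in the preceding stage. Since $\|h^l\|\to\infty$, the errors are unbounded.
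\end{proof}

\end{document}
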